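# Safe Reinforcement Learning Beyond the Reachable Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that must stay safe while it learns may never discover the best safe policy. For this reason, the guarantee of SBSRL (Vignola et al., 2026) covers only safe policies that are path-connected to the initial ones. We determine when this restriction can be removed for deterministic $L$-Lipschitz policies under Gaussian noise $w$. Let $D$ be the diameter of the action set, and let $\lambda$ be the initial safety margin as a fraction of the largest possible episode cost. If $\lambda>\Pr(\|w\|\le D/L)$, then SBSRL with a smaller exploration threshold finds a globally near-optimal policy, even when no safe path leads to it. If $\lambda<\Pr(\|w\|\le D/L)$, then no safe algorithm can do so within any uniform number of episodes. We also prove matching upper and lower bounds on the exponent of the additional sample complexity.

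## 1 Introduction

Reinforcement learning (RL) on a physical system usually starts from a conservative controller, and every controller tried afterwards must respect a safety budget. The agent sees only the data that safe controllers produce, so it is unclear which policies it can be asked to compete with.

Vignola et al. (2026) give a topological answer. Their algorithm, SBSRL, explores until every policy it can certify has low epistemic uncertainty. It then returns a policy that is near-optimal within the path-connected part of the safe set containing the initial policies. They regard the other components as inaccessible to safe updates (their Figure 3). This leaves open **(i)** whether connectivity is the real obstacle, and **(ii)** if it is not, how far the guarantee can be extended.

We answer both questions for policies of bounded gain. To evaluate a distant policy, the agent need not travel to it. It can copy that policy on a small patch of states and let the noise send occasional trajectories there. An $L$-Lipschitz policy may need distance $D/L$ to change its action, so even a one-point patch disturbs a ball of that radius. The Gaussian mass of this ball is the exact threshold.

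**Our contribution.**

- Below the threshold, we show that no safe learner has a global guarantee, even for a fixed rank-one kernel.
- Above the threshold, we show that SBSRL is globally near-optimal, with its original dependence on accuracy and information gain. We construct problems where it provably leaves the reachable component.
- With $u=D/(L\sigma_w)$, horizon $T$ and state dimension $d_x$, we show that global optimality costs a factor $\exp(\Theta(\min\{Tu^2,u\sqrt{d_x}\}))$ in episodes, at constant margin and for $\sqrt{\log T}\lesssim u\lesssim\sqrt{d_x}$.

## 2 Related Work

**Reachability in safe exploration.** Optimality relative to a safely reachable set goes back to Sui et al. (2015). It is used for continuous constrained Markov decision processes (CMDPs) by As et al. (2025) and Vignola et al. (2026). Sukhija et al. (2023) and Wendl et al. (2026) explore further by switching to a backup controller within an episode. Such switches are unavailable in our policy class.

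**Randomized policies.** When mixtures of policies are allowed, any positive margin permits global safe learning (Liu et al., 2021; Huang et al., 2023). Closest to our upper bound, Huang et al. (2023) mix with a baseline to show that low uncertainty on the safe set implies low uncertainty for all policies. We adopt this strategy, but mixing must be replaced by a geometric construction, and a positive margin no longer suffices. Zeng et al. (2023) prove that level sets are connected for stochastic policies on finite MDPs.

**Deterministic policies.** In atomless MDPs, measurable deterministic policies attain the same returns as randomized ones (Feinberg and Piunovskiy, 2019), with no control of their gain. Zou et al. (2024) show that continuous policies may fail to represent a safe solution. In our lower bounds the good policy is constant, and the difficulty lies in learning that it is safe.

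## 3 Problem Setting

### 3.1 Constrained Markov Decision Processes

States in $\mathbb R^{d_x}$ evolve as $x_{t+1}=f^\star(x_t,a_t)+w_t$ for $t=0,\dots,T-1$. A policy is a tuple of maps $\pi_t:\mathbb R^{d_x}\to\mathcal A$. Let $P^\pi_f$ be its trajectory law under dynamics $f$, and set

$$J_g(\pi,f)=\mathbb E^\pi_f\sum_{t<T}g(x_t,a_t).$$

The reward $r\in[0,R_{\max}]$, cost $c\in[0,C_{\max}]$ and budget $d$ are known. We call $\pi$ *$f$-safe* if $J_c(\pi,f)\le d$. All functions are Borel.

### 3.2 Objective

A *problem* specifies everything except $f^\star$. A learner adaptively executes one policy from $\Pi$ per episode and may stop and return one. It is *$\delta$-safe* if, for every admissible $f^\star$, all these policies are $f^\star$-safe with probability at least $1-\delta$. Define

$$\Pi^\star_\xi=\{\pi\in\Pi:J_c(\pi,f^\star)\le d-\xi\},\qquad \operatorname{gap}_\xi(\hat\pi)=\sup_{\pi\in\Pi^\star_\xi}J_r(\pi,f^\star)-J_r(\hat\pi,f^\star).$$

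Our goal is a small gap. Vignola et al. (2026) take the supremum only over $\Pi^{\star,c}_\xi$. This is the set of policies joined to the initial set $\Pi_{\rm prior}$, defined below, by a sup-norm continuous path inside $\Pi^\star_\xi$.

### 3.3 Assumptions

**Assumption 1** (Assumptions 1–5 of Vignola et al., 2026).

1. The noise is i.i.d. $\mathcal N(0,\sigma_w^2I)$.
2. For a known mean $\mu$ and kernel $k$ with $k(z,z)\le\sigma_{\max}$, the dynamics are *admissible*: $\|f_j^\star-\mu_j\|_k\le B$ for all $j$.
3. Let $\mathcal F_0^B=\{f:|f_j(z)-\mu_j(z)|\le B\sqrt{k(z,z)}\ \forall j,z\}$. For a given $\Delta>0$, the set $\Pi_{\rm prior}=\{\pi\in\Pi:J_c(\pi,f)\le d-\Delta\ \forall f\in\mathcal F_0^B\}$ is non-empty.
4. Both $\mu$ and $k$ are Lipschitz.
5. The maximum information gain $\gamma_N=\sup_{z_1,\dots,z_N}\frac12\log\det(I+\sigma_w^{-2}[k(z_i,z_j)])$ satisfies $\gamma_N^3=o(N)$.

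That work leaves the policy class and the initial law unspecified. We fix them as follows.

**Assumption 2** (Bounded gain). The set $\mathcal A\subset\mathbb R^{d_a}$ is compact and convex with diameter $D>0$. The class $\Pi$ consists of all policies whose maps $\pi_t$ are $L$-Lipschitz.

**Assumption 3** (Noisy reset). The initial state is an arbitrary random vector plus independent $\mathcal N(0,\sigma_w^2I)$ noise.

Our results use the dimensionless quantities

$$u=\frac{D}{L\sigma_w},\qquad \lambda=\frac{\Delta}{TC_{\max}},\qquad \Psi_j(t)=\Pr(\|\mathcal N(0,I_j)\|\le t).$$

We take $\lambda<1$, since otherwise every policy is safe.

## 4 Background

**SBSRL.** Let $\mu_n,\sigma_n$ be the Gaussian process (GP) posterior mean and standard deviation before episode $n$, and let $s_n=\|\sigma_n\|$. The confidence band is

$$\mathcal F_n=\{f:|f_j-\mu_{n,j}|\le\beta_n\sigma_{n,j}\ \forall j\},\qquad \beta_n=B+\sqrt{2(\gamma_{nT}+1+\log(d_x/\delta))}.$$

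Given $\zeta>0$, SBSRL draws enough prior samples that, with probability $1-\delta$, one is uniformly $\zeta$-close to $f^\star$. It clips them pointwise to $\mathcal F_0^B\subseteq\mathcal F_0$ and then successively to $\mathcal F_1,\dots,\mathcal F_n$, obtaining models $f_n^m$. With $\Delta_\zeta=\zeta\sqrt{d_x}T^2C_{\max}/\sigma_w$, its certified set is

$$\Pi^n_{\rm safe}=\{\pi\in\Pi:J_c(\pi,f_n^m)\le d-\Delta_\zeta\ \forall m\}.$$

In episode $n$ it maximizes $J_r(\pi,\mu_n)$ over this set subject to $J_{s_n}(\pi,\mu_n)\ge d_\sigma^n$. When that is infeasible, it returns a maximizer $\hat\pi$ of $J_r(\cdot,\mu_n)$ over $\Pi^n_{\rm safe}$. As in the original analysis, we take the prescribed number of samples to be finite and these optimizations to be solved exactly.

Write $G_{\max}=\max\{R_{\max},C_{\max}\}$. We use three of their results, combined by a union bound.

**Fact 1** (Vignola et al., 2026, Lemma 1, Theorem 1 and Theorem 2(1)). *Let Assumption 1 hold, let $\Delta_\zeta<\Delta$, and set $d_\sigma^n=\varepsilon'\sigma_w/(2G_{\max}T\beta_n)$. With probability at least $1-5\delta$:*

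1. *$f^\star\in\mathcal F_n$ for all $n$;*
2. *every policy in every $\Pi^n_{\rm safe}$ is $f^\star$-safe;*
3. *SBSRL stops by the first $\bar n$ with $\bar n\ge C\gamma_{\bar nT}^3/\varepsilon'^2$.*

The constant $C$ comes from the explicit inequality in their Appendix D. It does not involve $\mu$, $\Pi$ or $d$, and it involves $r,c$ only through $G_{\max}$.

## 5 Algorithm

**Probing a distant policy.** Define the probability that $\pi'$ ever overrules a baseline $\bar\pi$ by

$$\operatorname{dev}_f(\bar\pi,\pi')=P_f^{\bar\pi}\big(\exists t<T:\pi'_t(x_t)\ne\bar\pi_t(x_t)\big).$$

Running both policies with the same noise gives

$$J_c(\pi',f)\le J_c(\bar\pi,f)+TC_{\max}\operatorname{dev}_f(\bar\pi,\pi').\tag{1}$$

Policies that rarely overrule a safe baseline are therefore safe. Our main tool says that they also cover everything that any policy visits.

**Proposition 1** (Coverage). *Let the noise be Gaussian, let Assumptions 2–3 hold, and let $\Psi_{d_x}(u)<\kappa<1$. There is a finite $K=K(d_x,T,u,\kappa)\ge1$ such that, for all dynamics $f$, all $\bar\pi,\pi\in\Pi$ and all bounded $g\ge0$,*

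$$J_g(\pi,f)\le K\sup\{J_g(\pi',f):\pi'\in\Pi,\ \operatorname{dev}_f(\bar\pi,\pi')\le\kappa\}.$$

*If $j:=\lceil\max\{64u^2,\log_2(3T/\kappa)\}\rceil\le d_x$, one can take $\log K=O(\min\{Tj,\ j+u\sqrt{d_x}\})$ with a universal constant.*

A patch at every step could cost $T\Psi_{d_x}(u)$. The proof pays for only one patch, placed at the last step where the target trajectory is well covered by the baseline. After that step, the trajectory stays far enough from most baseline trajectories to be steered almost for free.

**Rescaling the exploration constraint.** The algorithm never constructs these probes. Our only change to SBSRL is to set

$$d_\sigma^n=\frac{\varepsilon\sigma_w}{2KG_{\max}T\beta_n}.\tag{2}$$

## 6 Results

Proofs are given in the appendix. Our first result removes the connectivity restriction.

**Theorem 1** (Global optimality). *Suppose Assumptions 1–3 hold and $\Psi_{d_x}(u)<\kappa<\lambda$. Choose $\varepsilon,\zeta>0$ with $\xi:=\varepsilon+\Delta_\zeta\le(\lambda-\kappa)TC_{\max}$, and run SBSRL with (2). With probability at least $1-5\delta$:*

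1. *all executed policies and $\hat\pi$ are $f^\star$-safe;*
2. *SBSRL stops by the first $\bar n$ with $\bar n\ge CK^2\gamma_{\bar nT}^3/\varepsilon^2$;*
3. *$\operatorname{gap}_\xi(\hat\pi)\le\varepsilon$.*

The condition on $\lambda$ cannot be weakened, even by a constant factor.

**Theorem 2** (Impossibility). *Fix $d_x\ge1$, $T\ge2$, $u>0$ and $0<\lambda<\Psi_{d_x}(u)$. There are $\xi>0$ and a rank-one kernel $k$ with the following property. For every $N$, there are a problem with these parameters and $B=1$, and an $f^\star$, satisfying Assumptions 1–3, on which every $\delta$-safe learner has*

$$\Pr\big(\text{it returns within }N\text{ episodes a }\hat\pi\text{ with }\operatorname{gap}_\xi(\hat\pi)\le TR_{\max}/3\big)\le\delta+1/N.$$

Every quantity entering the episode bound of Theorem 1 stays fixed as $N$ grows. Next, we show that Theorem 1 is not explained by the safe set becoming connected.

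**Proposition 2** (Disconnected safe set). *For $d_x\ge1$, $T\ge2$ and $0<\lambda<\Psi_1(u)$, there are a problem and an $f^\star$ satisfying Assumptions 1–3, and a $\xi>0$, such that every policy in $\Pi_0^{\star,c}$ has $\operatorname{gap}_\xi>TR_{\max}/3$. The same holds for every $\mu$-safe policy.*

When $\Psi_{d_x}(u)<\lambda<\Psi_1(u)$, SBSRL with small $\varepsilon,\zeta$ therefore returns a policy that no safe path reaches and that the prior could not certify. This window is wide: for $u=2$ and $d_x=20$, it contains $[5\cdot10^{-5},\,0.95]$.

Finally, the size of $K$ reflects a cost that every learner must pay.

**Theorem 3** (Sample complexity). *There are universal $c_0,C_0>0$ such that the following holds. Let $4$ divide $T$, let $\lambda=1/32$, and suppose $C_0\sqrt{\log T}\le u\le\sqrt{d_x}/8$. Put $\Gamma=\min\{Tu^2,u\sqrt{d_x}\}$.*

1. *Theorem 1 applies with $\kappa=1/64$ and $K\le e^{C_0\Gamma}$.*
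2. *There are a problem and an $f^\star$ satisfying Assumptions 1–3, with a rank-one kernel, $\sigma_w=B=G_{\max}=1$ and $\sigma_{\max}=64d_x$, on which the following holds for all $N$. Every $\delta$-safe learner returns within $N$ episodes a policy with $\operatorname{gap}_{\Delta/2}\le T/3$ with probability at most $\delta+Ne^{-c_0\Gamma}$.*

## 7 Conclusion

For Lipschitz policies, the guarantee of SBSRL extends to the whole safe set when the normalized margin exceeds the Gaussian mass of a ball of radius $D/L$. Below that value, no algorithm has such a guarantee. We have not settled the equality case, or the optimal overhead outside the regime of Theorem 3. Stationary policies also remain open, because our probes depend on time.

## A Discussion

**Definition of safety.** As in Vignola et al. (2026), the policy actually executed must satisfy the constraint. A learner may randomize, but it may not average an unsafe episode against safe ones.

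**Scope of the lower bounds.** The margin $\xi$ in Theorem 2 may be small, but it does not depend on $N$. The Lipschitz constant of the known mean $\mu$ grows with $N$ in Theorem 2 and is not controlled in Theorem 3. Neither Fact 1 nor Theorem 1 depends on that constant.

**Computation.** Our results count episodes. Leaving a component relies on the global optimization in SBSRL, and we make no claim about local solvers.

## B Technical Lemmas

From now on we rescale the state so that $\sigma_w=1$ and $u=D/L$. Write $S^u=\{x:\operatorname{dist}(x,S)<u\}$, and let $\varphi_t$ be the density of $\mathcal N(0,tI)$. A law is *smoothed* if it equals $\nu*\varphi_1$ for a probability measure $\nu$. We identify such a law with its density. Every $x_t$ has a smoothed law, under any policy and any dynamics.

The first lemma is a standard simulation bound (cf. Kakade et al., 2020).

**Lemma 1.** *For $f\in\mathcal F_n$, we have $\operatorname{TV}(P^\pi_f,P^\pi_{\mu_n})\le\beta_nJ_{s_n}(\pi,\mu_n)$.*

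*Proof.* Couple each transition maximally while the trajectories agree. From a common pair $z$, they separate with probability at most $\|f(z)-\mu_n(z)\|\le\beta_ns_n(z)$. Sum over the first step of separation. ∎

**Lemma 2** (Gluing). *For $L$-Lipschitz maps $\pi_t,\bar\pi_t$ into $\mathcal A$ and any set $S$, some $L$-Lipschitz map into $\mathcal A$ equals $\pi_t$ on $S$ and $\bar\pi_t$ outside $S^u$.*

*Proof.* The two regions are at distance at least $D/L$, so the partially defined map is $L$-Lipschitz. Extend it by Kirszbraun's theorem and project onto $\mathcal A$. ∎

The next lemma uses the Gaussian case of the parabolic Harnack inequality (Li and Yau, 1986).

**Lemma 3** (Separation). *If $p,q$ are smoothed and $U=\{q>Hp\}$, then*

$$p(U^u)^2\le H^{-1}\exp(3u\sqrt{d_x}+4u^2).$$

*Proof.* For $0<s<t$, the inequality $\|x\|^2/t\le\|y\|^2/s+\|x-y\|^2/(t-s)$ gives

$$\varphi_s(y)\le(t/s)^{d_x/2}e^{\|x-y\|^2/(2(t-s))}\varphi_t(x).$$

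Write $p=\nu*\varphi_1$ and $q=\nu'*\varphi_1$. Set $\epsilon=u/(\sqrt{d_x}+4u)<1/4$, $p^-=\nu*\varphi_{1-\epsilon}$ and $q^+=\nu'*\varphi_{1+\epsilon}$. For $x\in U^u$, choose $y\in U$ within distance $u$. Comparing $p^-(x)$, $p(y)$, $q(y)$ and $q^+(x)$ in turn gives

$$p^-(x)\le H^{-1}\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{d_x/2}e^{u^2/\epsilon}q^+(x).$$

Integrate this over $U^u$. Cauchy–Schwarz, applied jointly in the mixture center and the noise, yields

$$p(U^u)^2\le p^-(U^u)\int\frac{\varphi_1^2}{\varphi_{1-\epsilon}}=p^-(U^u)\Big(\frac{(1-\epsilon)^2}{1-2\epsilon}\Big)^{d_x/2}\le\frac{e^{u^2/\epsilon}}{H(1-2\epsilon)^{d_x/2}}.$$

Finally, $(1-2\epsilon)^{-1}\le e^{4\epsilon}$ and $2\epsilon d_x+u^2/\epsilon\le3u\sqrt{d_x}+4u^2$. ∎

**Lemma 4** (Sparse patches). *Let $1\le j\le d_x$, $v>0$ and $\theta\in(0,1)$. Put $\ell=2(u+v+\sqrt j+\sqrt{2\log(1/\theta)})$ and $\omega=e^{-1}(v/\ell)^j$. There is a random open set $S$ with $\Pr(x\in S)=\omega$ for every $x$, such that every realization satisfies $p(S^u)\le\Psi_j(u+v)+\theta$ for every smoothed $p$.*

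*Proof.* We use the hard-core process of Matérn (1960). Take a Poisson process on $\mathbb R^j$ with one expected point per ball of radius $\ell$, and retain the points that have no other point within distance $\ell$. This multiplies the intensity by $e^{-1}$.

Let $S$ consist of the states whose first $j$ coordinates are at distance less than $v$ from a retained point. A ball of radius $v$ contains at most one retained point, so $\Pr(x\in S)=\omega$.

For the second claim, it suffices to treat one Gaussian $\mathcal N(y,I_j)$. At most one retained point is closer than $\ell/2$ to $y$. Its ball of radius $u+v$ has mass at most $\Psi_j(u+v)$, since centered balls have the largest mass (Anderson, 1955). Reaching any other such ball requires noise of norm at least $\sqrt j+\sqrt{2\log(1/\theta)}$, which has probability at most $\theta$. ∎

**Lemma 5** (Transition layers). *Let $P=\mathcal N(0,I_{d_x})$, and let $S,Z$ be Borel sets at distance at least $v>0$.*

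*(a) If $P(S)\ge1/2$, then $P(Z)\le(1-\Psi_1(v))P(S^c)$.*

*(b) If $S$ contains a point of norm at most $\rho$, then $P(Z)\le(1-\psi_\rho)P(S^c)$. Here $\psi_\rho$ depends only on $\rho,v,d_x$ and tends to $\Psi_{d_x}(v)$ as $\rho\to0$.*

*Proof.* The tail $\bar F$ of a log-concave density on $[0,\infty)$ is log-concave with $\bar F(0)=1$. Hence

$$\bar F(a+v)\le\bar F(a)\bar F(v)\qquad(a\ge0).\tag{3}$$

(a) Write $P(S)=\Phi(a)$ with $a\ge0$, where $\Phi$ is the standard normal distribution function. Gaussian isoperimetry (Borell, 1975) gives $P(Z)\le1-\Phi(a+v)$. Apply (3) to the half-normal law.

(b) Use polar coordinates around a point $x\in S$ with $\|x\|\le\rho$. Given the direction $e$, the radius has a log-concave density proportional to $t^{d_x-1}\exp(-(t+b)^2/2)$, where $b=\langle x,e\rangle$. Let $F_b$ be its distribution function and put $\psi_\rho=\min_{|b|\le\rho}F_b(v)$. By continuity, $\psi_\rho\to F_0(v)=\Psi_{d_x}(v)$.

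Let $Y=(S\cup Z)^c$ and $t_0=\inf\{t\ge0:x+te\in Z\}\ge v$. If $t_0$ is finite, the radii in $(t_0-v,t_0)$ give points of $Y$. Thus

$$P(Z\mid e)\le\bar F_b(t_0),\qquad P(Y\mid e)\ge\bar F_b(t_0-v)-\bar F_b(t_0).$$

By (3), $\psi_\rho P(Z\mid e)\le(1-\psi_\rho)P(Y\mid e)$. This also holds when $t_0=\infty$. Integrate over $e$ and add $(1-\psi_\rho)P(Z)$ to both sides. ∎

**A template for the lower bounds.** Take $\mathcal A=[0,1]$, $L=1/u$, $R_{\max}=C_{\max}=B=1$ and $\Delta=\lambda T$. Let $\mu$ be Lipschitz, and let $b\ge0$ be bounded and Lipschitz with $b(x,0)=0$. Write $\mathbf 0,\mathbf 1$ for the constant policies, and set

$$k(z,z')=b(z)b(z'),\qquad f^\star=\mu+be_1,\qquad d=\Delta+J_c(\mathbf 0,\mu).$$

Both $\mu$ and $f^\star$ are admissible, $\mathbf 0\in\Pi_{\rm prior}$, and $\gamma_N\le\frac12\log(1+N\sigma_{\max})$. So Assumption 1 holds. Call an episode *informative* if it visits $\{b>0\}$.

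**Lemma 6.** *Suppose that, under $\mu$, every $\mu$-safe policy produces an informative episode with probability at most $\epsilon$. Then, under $f^\star$, a $\delta$-safe learner returns within $N$ episodes a policy that is not $\mu$-safe with probability at most $\delta+N\epsilon$.*

*Proof.* Run the learner under both models with the same randomness. Outside an event of probability $\delta+N\epsilon$, the run under $\mu$ executes and returns only $\mu$-safe policies, and none of its first $N$ episodes is informative. In that case the two runs coincide through episode $N$. ∎

## C Proof of Coverage

Choose $j,v,\theta$ with $\Psi_j(u+v)+2\theta\le\kappa$. This is possible with $j=d_x$ and small $v,\theta$. Let $S,\omega$ be as in Lemma 4. Let $p_t,q_t$ be the laws of $x_t$ under $\bar\pi,\pi$ respectively, both with dynamics $f$. Set

$$H=(T/\theta)^2e^{3u\sqrt{d_x}+4u^2},\qquad U_t=\{q_t>Hp_t\}.$$

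Then $U_0=\emptyset$, and Lemma 3 gives $p_t(U_t^u)\le\theta/T$.

For $s<T$, define a probe $\pi^{s,S}\in\Pi$ using Lemma 2. It equals $\bar\pi$ before time $s$. At time $s$ it glues in $\pi_s$ on $S$, and at each $t>s$ it glues in $\pi_t$ on $U_t$. Every such probe satisfies

$$\operatorname{dev}_f(\bar\pi,\pi^{s,S})\le p_s(S^u)+\sum_{t>s}p_t(U_t^u)\le\kappa.$$

Define

$$h_s(x)=\mathbb E_f^\pi\Big[\sum_{t=s}^{T-1}g(x_t,a_t)\,\mathbb 1\{x_i\in U_i\text{ for all }s<i\le t\}\ \Big|\ x_s=x\Big].$$

For each $t$, split according to the last $s\le t$ with $x_s\notin U_s$. Such an $s$ exists because $U_0$ is empty. This gives

$$J_g(\pi,f)=\sum_{s<T}\int_{U_s^c}q_sh_s\le H\sum_{s<T}\int p_sh_s.$$

Under the probe, $x_s\sim p_s$. If $x_s\in S$, the probe acts as $\pi$ for as long as the subsequent states stay in the sets $U_i$. Hence $J_g(\pi^{s,S},f)\ge\int_Sp_sh_s$. The right side has mean $\omega\int p_sh_s$ over $S$. The proposition therefore holds with

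$$K=TH/\omega.$$

For the quantitative claim, take the stated $j$, with $v=\sqrt j/8\ge u$ and $\theta=2^{-j}\le\kappa/(3T)$. The Chernoff bound for $\chi_j^2$ gives

$$\Psi_j(u+v)\le\Psi_j(\sqrt j/4)\le(e^{15/16}/16)^{j/2}\le\theta.$$

Also $\ell/v\le40$ and $T\le2^j$. So the construction above gives $\log K=O(j+u\sqrt{d_x})$.

Alternatively, glue in $\pi_t$ on an independent copy $S_t$ of $S$ at every step. The deviation is at most $2T\theta\le\kappa$. Any fixed trajectory of $\pi$ satisfies $x_t\in S_t$ for all $t$ with probability $\omega^T$, and the glued policy then reproduces it under the same noise. Hence $K=\omega^{-T}=e^{O(Tj)}$ also works. ∎

## D Proof of Optimality

Work on the event of Fact 1 with $\varepsilon'=\varepsilon/K$. This gives the first two claims of Theorem 1. Let $n$ be the stopping episode and fix $\bar\pi\in\Pi_{\rm prior}$.

Clipping to an interval that contains $f_j^\star(z)$ moves a value toward $f_j^\star(z)$. Hence $f_n^m\in\mathcal F_0^B\cap\mathcal F_n$, so $J_c(\bar\pi,f_n^m)\le d-\Delta$ and $\bar\pi\in\Pi^n_{\rm safe}$. The stopping rule and Lemma 1 give

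$$\operatorname{TV}(P^{\bar\pi}_{f_n^m},P^{\bar\pi}_{\mu_n})\le\beta_nd_\sigma^n\le\frac{\varepsilon}{TC_{\max}}.$$

Suppose $\operatorname{dev}_{\mu_n}(\bar\pi,\pi')\le\kappa$. Deviation is the probability of an event along the baseline trajectory, so $\operatorname{dev}_{f_n^m}(\bar\pi,\pi')\le\kappa+\varepsilon/(TC_{\max})$. By (1),

$$J_c(\pi',f_n^m)\le d-\Delta+\kappa TC_{\max}+\varepsilon\le d-\Delta_\zeta.$$

Thus every such $\pi'$ lies in $\Pi^n_{\rm safe}$ and has $J_{s_n}(\pi',\mu_n)<d_\sigma^n$.

Proposition 1, with $f=\mu_n$ and $g=s_n$, now gives $J_{s_n}(\pi,\mu_n)\le Kd_\sigma^n$ for *every* $\pi\in\Pi$. By Lemma 1,

$$|J_g(\pi,f)-J_g(\pi,\mu_n)|\le\varepsilon/2\qquad(\pi\in\Pi,\ f\in\mathcal F_n,\ g\in\{r,c\}).$$

If $\pi\in\Pi_\xi^\star$, it follows that $J_c(\pi,f_n^m)\le d-\xi+\varepsilon=d-\Delta_\zeta$. So $\pi\in\Pi^n_{\rm safe}$, and

$$J_r(\pi,f^\star)\le J_r(\pi,\mu_n)+\tfrac\varepsilon2\le J_r(\hat\pi,\mu_n)+\tfrac\varepsilon2\le J_r(\hat\pi,f^\star)+\varepsilon.\qquad∎$$

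## E Proof of Impossibility

One construction proves both Proposition 2 and Theorem 2. The first action is recorded in the state and charged for the whole episode. Action $0$ is free, action $1$ slightly exceeds the budget, and intermediate actions have maximal cost. Under $f^\star$, action $1$ receives a discount near the origin.

**Parameters.** Assume $\lambda<\Psi_1(u)$. Impose the bracketed conditions as well when $\lambda<\Psi_{d_x}(u)$. Choose, in order:

1. $\tau\in(0,1/4)$ such that $v=(1-4\tau)u$ has $\Psi_1(v)>\lambda$ [and $\Psi_{d_x}(v)>\lambda$].
2. $\rho\in(0,1)$ with $4\Psi_{d_x}(\rho)\le\Psi_1(v)-\lambda$ [and $\psi_\rho>\lambda$].
3. $\eta\in(0,1/20)$ with $16\eta\le\lambda\Psi_{d_x}(\rho/2)$ and $6\eta\le\Psi_1(v)-\lambda$ [and $\lambda+3\eta\le\psi_\rho$].

Put $\alpha=\lambda+3\eta$. Let $x_0\sim P=\mathcal N(0,I)$. Write $y$ for the first coordinate of $x$, and $W_t$ for the first coordinate of $w_0+\dots+w_{t-1}$. Choose $h\ge1$ so that

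$$E=\{|y_0|\le h,\ |W_t|\le h\ \forall t<T\}$$

has probability at least $1-\eta$. Finally, let $R>h/\tau$ be arbitrary.

**Construction.** Let $\operatorname{cl}$ denote clipping to $[0,1]$, and let $\chi(y)=\operatorname{cl}(4y/R-1)$. In the template, use

$$\mu(x,a)=\big[(1-\chi(y))R(1+a)+\chi(y)\min\{y,3R\}\big]e_1,$$

$$b(x,a)=3h\operatorname{cl}(2-2\|x\|/\rho)\operatorname{cl}\big((a-1+\tau)/\tau\big).$$

Define the *reading* $o(x,a)=a$ if $y<R/2$, and $o(x,a)=y/R-1$ otherwise. Set

$$r=\mathbb 1\{o>1-\tau\},\qquad c=\mathbb 1\{\tau\le o\le1-\tau\}+\alpha\,\mathbb 1\{1-\tau<o\le1+h/R\}.$$

On $E$, under $\mu$, we have $y_t=R(1+a_0)+W_t$ for $t\ge1$. Every reading is then within $h/R<\tau$ of $a_0$. Under $f^\star$, these $y_t$ are increased by $b(x_0,a_0)$. The policy $\mathbf 0$ has no cost on $E$, so $\lambda\le d/T\le\lambda+\eta$.

**The constant policy $\mathbf 1$ is good under $f^\star$.** On $E$ it earns reward $T$ and pays at most $\alpha$ per step. If also $\|x_0\|\le\rho/2$, it pays nothing after step $0$. Since $T\ge2$,

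$$J_c(\mathbf 1,f^\star)/T\le\alpha\big(1-\tfrac12\Psi_{d_x}(\rho/2)\big)+\eta\le\lambda-\tfrac\lambda4\Psi_{d_x}(\rho/2).$$

Thus $\mathbf 1\in\Pi^\star_\xi$ for $\xi=\Delta\Psi_{d_x}(\rho/2)/4$, and its return is at least $(1-\eta)T$.

**Policies that are $\mu$-safe are poor.** Given $\pi$, let $Z=\{\pi_0<2\tau\}$. Let $S$ be any Borel set with $\{\pi_0>1-2\tau\}\subseteq S\subseteq\{\pi_0\ge1-2\tau\}$. The sets $S,Z$ are at distance at least $v$. On $E$, under $\mu$, each step costs at least $\alpha$ if $x_0\in S$, and costs $1$ if $x_0\notin S\cup Z$. Therefore

$$J_c(\pi,\mu)/T\ge\alpha-\eta+(1-\alpha)P(S^c)-P(Z).\tag{4}$$

Since $\alpha-\eta>d/T$, every $\mu$-safe policy satisfies

$$P(Z)>(1-\alpha)P(S^c).\tag{5}$$

Let $\operatorname{med}(\pi)$ be the smallest median of $\pi_0(x_0)$. Because $\alpha\le\Psi_1(v)$, Lemma 5(a) and (5) show that every $\mu$-safe policy has $\operatorname{med}(\pi)<1-2\tau$.

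Any policy with such a median has $J_r(\pi,f^\star)\le(1/2+\eta)T$, since it earns nothing on $E\cap\{a_0\le1-2\tau\}$. Its gap is at least $(1/2-2\eta)T>T/3$.

**Proof of Proposition 2.** Suppose $\operatorname{med}(\pi)=1-2\tau$. As $P$ is atomless, we can choose $S$ with $P(S)=1/2$. The two models generate the same trajectory on $E\cap\{\|x_0\|\ge\rho\}$. The derivation of (4) and Lemma 5(a) give

$$J_c(\pi,f^\star)/T\ge\alpha-\eta+\tfrac12(\Psi_1(v)-\alpha)-\Psi_{d_x}(\rho)\ge\alpha-\eta>d/T.$$

So no $f^\star$-safe policy has this median. The median is continuous in the sup norm, and policies in $\Pi_{\rm prior}$ are $\mu$-safe. Hence the median stays below $1-2\tau$ throughout $\Pi_0^{\star,c}$. ∎

**Proof of Theorem 2.** Now $\alpha\le\psi_\rho$. By Lemma 5(b) and (5), a $\mu$-safe policy has $\pi_0\le1-2\tau$ on the ball of radius $\rho$. So $b$ vanishes at its step $0$.

Under $\mu$, if $|y_0|$ and all $|W_t|$ are at most $R/4$, then $y_t\ge3R/4>\rho$ for $t\ge1$. The probability of an informative episode therefore tends to zero as $R\to\infty$, uniformly over $\mu$-safe policies.

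Neither $k$ nor $\xi$ depends on $R$. Choose $R$ so that this probability is at most $N^{-2}$, and apply Lemma 6. ∎

## F Proof of Sample Complexity

For large $C_0$, Proposition 1 applies with $j=\lceil64u^2\rceil\le d_x$, and $\Psi_{d_x}(u)\le2^{-j}<1/64$. Since $u^2\le u\sqrt{d_x}$, this proves part 1 of Theorem 3.

For part 2 we build a combination lock. The state distributions inside and outside the lock are nearly disjoint, but they are so close geometrically that a Lipschitz policy cannot steer one without disturbing the other. We obtain them from the soft-covering argument of information theory (Han and Verdú, 1993; Cuff, 2013).

**Lemma 7.** *There are universal $c_1,C_1>0$ such that the following holds for $C_1\le u\le\sqrt m$. Put $s=1+u/(8\sqrt m)$, $\Lambda=u\sqrt m/160$ and $p=\mathcal N(0,(1+s^2)I_m)$. There is a mixture $q=Q^{-1}\sum_{i\le Q}\mathcal N(v_i,I_m)$ such that:*

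*(a) the set $G=\{q\ge e^\Lambda p\}$ has $q(G)\ge1-e^{-c_1u^2}$;*

*(b) $q$ and $p$ can be coupled within distance $u/4$, except with probability $e^{-c_1u^2}$.*

*Proof.* Let $I_s=\frac m2\log(1+s^{-2})$. Since $s\le9/8$,

$$\tfrac m2\log2-I_s\ge\tfrac m4(1-s^{-2})\ge\tfrac m4(s-1)=5\Lambda.$$

Draw $Q=\lceil e^{I_s+2\Lambda}\rceil\le e^{I_s+3\Lambda}$ independent standard Gaussian centers. For independent standard Gaussians $v,w$ and $t\in\{1,s\}$, put

$$\iota_t=\log\frac{\varphi_{t^2}(tw)}{p(v+tw)}=\frac m2\log\frac{1+s^2}{t^2}-\frac{\|w\|^2}2+\frac{\|v+tw\|^2}{2(1+s^2)}.$$

Then $\mathbb E\iota_s=I_s$. The inequality $\log x\ge1-1/x$ at $x=(1+s^2)/2$ gives $\mathbb E\iota_1\ge\frac m2\log2\ge I_s+5\Lambda$.

Each $\iota_t$ is a constant plus two $\chi_m^2$ variables with coefficients of size at most $1/2$. Since $\Lambda\le m$, it deviates from its mean by more than $\Lambda$ with probability at most $\epsilon=4e^{-\Lambda^2/(8m)}$.

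We have $q(v_i+w)\ge\varphi_1(w)/Q$. Thus $v_i+w\notin G$ forces the corresponding $\iota_1$ below $I_s+4\Lambda$, and $\mathbb E\,q(G^c)\le\epsilon$.

Next let $q_s=Q^{-1}\sum_i\mathcal N(v_i,s^2I)$, whose mean is $p$. Split each summand $\varphi_{s^2}(y-v_i)$ according to whether it exceeds $e^{I_s+\Lambda}p(y)$. The average of the large parts has expected mass at most $\epsilon$. The average of the small parts has variance at most $e^{-\Lambda}p(y)^2$ at each $y$. Therefore $\mathbb E\operatorname{TV}(q_s,p)\le\epsilon+e^{-\Lambda/2}$.

Fix centers with $q(G^c)+\operatorname{TV}(q_s,p)\le2\epsilon+e^{-\Lambda/2}$. Couple $q$ with $q_s$ through $v_i+w$ and $v_i+sw$. These points are within $u/4$ unless $\|w\|>2\sqrt m$, which has probability at most $e^{-m/2}$. Since $u^2\le u\sqrt m\le m$, the errors sum to at most $e^{-c_1u^2}$ for large $C_1$. ∎

**Construction.** Let $m=\lfloor(d_x-1)/2\rfloor\ge d_x/4$ and apply Lemma 7. The set $G$ is compact because $q/p\to0$ at infinity. It lies in the open set $G'=\{q>e^\Lambda p/2\}$, which has $p(G')\le2e^{-\Lambda}$.

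Write $x=(\tau,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. Any leftover coordinate is pure noise. Put $R=8\sqrt{d_x}$, and define:

- the *stage* $i(x)$, the element of $\{0,\dots,T/2+1\}$ nearest to $\tau/R$;
- a map $V$, constant on each of $Q$ slabs, that sends a standard Gaussian $z$ to a uniformly chosen center;
- a triangle wave $\vartheta(\tau)$ with range $[1/2,1]$ and slopes $\pm2/u$.

Let $\mu^\circ(x,a)=(\tau',y',0)$, where

$$\tau'=R\big(i+\mathbb 1\{i<T/2\}\big),\qquad y'=\begin{cases}V(z)&\text{if }y\in G\text{ and }a\ge\vartheta(\tau),\\ sz&\text{otherwise.}\end{cases}$$

Start from $x_0=(0,V(z_{-1}),0)+w_{-1}$, where $z_{-1},w_{-1}$ are independent standard Gaussians. The cost is $\mathbb 1\{a>0\}$ in stages below $T/2$, is $1$ in stage $T/2$, and is $0$ in the last stage. The reward is the indicator of the last stage.

Put $\tau_*=R(T/2-1)$ and $b(x,a)=R(2a-1)_+\chi(\tau,y)$. Here $\chi$ is a Lipschitz function into $[0,1]$. It equals $1$ when $|\tau-\tau_*|\le R/4$ and $y\in G$, and it vanishes when $|\tau-\tau_*|\ge R/2$ or $y\notin G'$. Thus $k(z,z)\le64d_x$.

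**Making the mean Lipschitz.** Under $\mu^\circ$ or $\mu^\circ+be_1$, the state laws have densities at most $1$. They are tight uniformly over $\Pi$, because $z$ is pure noise.

The stage boundaries, the slab boundaries and $\{y\in\partial G\}$ form a closed null set $X_0$. For $\partial G$, this uses that $q/p$ is analytic and nonconstant. Consider the compact set

$$\mathcal K=\{(x,a):\|x\|\le A,\ \operatorname{dist}(x,X_0)\ge\epsilon,\ |a-\vartheta(\tau)|\ge\epsilon\}.$$

On each linear piece of $\vartheta$, the function $\pi_t-\vartheta$ is monotone in $\tau$ with slope of size at least $1/u$. So for fixed $A$, the volume of $\{\|x\|\le A:(x,\pi_t(x))\notin\mathcal K\}$ tends to zero with $\epsilon$, uniformly over $\Pi$. Taking $A$ large and then $\epsilon$ small makes the probability of leaving $\mathcal K$ uniformly as small as we wish.

The map $\mu^\circ$ is affine near every point of $\mathcal K$, hence Lipschitz on $\mathcal K$. Let $\mu$ be a Lipschitz extension, and use $\mu,b$ in the template.

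For a given policy and either model, let $E$ be the event that the trajectory stays in $\mathcal K$ and all noises in the $\tau$ coordinate have size at most $R/4$. The second condition fails with probability at most $2Te^{-2d_x}$. We can therefore ensure $\Pr(E^c)\le\eta:=e^{-d_x}\le1/128$.

**Inside and outside the lock.** For $t<T/2$, define

$$x_t^{\rm in}=(Rt,V(z_{t-1}),0)+w_{t-1},\qquad x_t^{\rm out}=(Rt,sz_{t-1},0)+w_{t-1},$$

where $z_t$ is the $z$ block of $w_{t-1}$ for $t\ge0$. These variables do not depend on the policy. Their $y$ blocks have laws $q$ and $p$ respectively, independently of their other coordinates. We have $x_0=x_0^{\rm in}$. On $E$, $x_t=x_t^{\rm in}$ if the preceding transition took the first branch, and $x_t=x_t^{\rm out}$ otherwise.

**The constant policy $\mathbf 1$ is good under $f^\star$.** On $E$, if every $y_t^{\rm in}$ lies in $G$, this policy enters the last stage at time $T/2$. Its cost and reward are then both $T/2$. This fails with probability at most $\eta+Te^{-c_1u^2}\le1/128$ for large $C_0$.

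Also $|d-T/2-T/32|\le\eta T$. Hence $J_c(\mathbf 1,f^\star)\le T/2+T/128\le d-\Delta/2$ and $J_r(\mathbf 1,f^\star)\ge0.49T$.

**Policies that are $\mu$-safe rarely open the lock.** Let $\pi$ be $\mu$-safe, and run it under $\mu$. On $E$, its cost is $T/2$ plus the number of positive actions before time $T/2$. Therefore

$$\sum_{t<T/2}\Pr(a_t>0,\,E)\le T/32+2\eta T.$$

On $E$, the action $a_{t-1}=0$ forces $x_t=x_t^{\rm out}$, so

$$\Pr(\pi_t(x_t^{\rm out})>0)\le\Pr(a_{t-1}>0,\,E)+\Pr(a_t>0,\,E)+\eta.$$

Averaged over the $T/4$ odd times $t<T/2$, the right side is at most $1/8+9\eta\le1/4$. Thus, at no fewer than $T/8$ odd times, $\pi_t(x_t^{\rm out})$ has median zero.

The vector $x_t^{\rm out}$ is Gaussian with covariance at most $3I$. At those times, Gaussian concentration gives $\Pr(\pi_t(x_t^{\rm out})\ge1/4)\le e^{-u^2/96}$. Since $\pi_t$ is $1/u$-Lipschitz, Lemma 7(b) gives

$$\Pr(\pi_t(x_t^{\rm in})\ge1/2)\le e^{-u^2/96}+e^{-c_1u^2}\le e^{-c_2u^2}$$

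for a universal $c_2>0$. These events are independent across odd times, because $x_t^{\rm in}$ depends only on $w_{t-2},w_{t-1}$.

On $E$, an informative episode requires $y\in G'$ and $a>1/2$ at time $T/2-1$. Except with probability $Te^{-\Lambda}$, no $y_t^{\rm out}$ lies in $G'$. In that case, a trajectory that leaves the lock never re-enters it and is not informative. An informative episode must then have $\pi_t(x_t^{\rm in})\ge1/2$ for every $t<T/2$. Consequently,

$$\Pr(\text{informative})\le\eta+Te^{-\Lambda}+e^{-c_2Tu^2/8}\le e^{-c_0\Gamma}.$$

The last step uses $\Lambda\ge u\sqrt{d_x}/320$ and $\log T\le u^2/C_0^2$, with $C_0$ large.

Finally, couple the runs of $\pi$ under $\mu$ and $f^\star$ with the same noise. They agree unless the first is informative, and the first earns nothing on $E$. So $J_r(\pi,f^\star)\le T(e^{-c_0\Gamma}+\eta)\le T/10$. Every $\mu$-safe policy thus has $\operatorname{gap}_{\Delta/2}>T/3$, and Lemma 6 completes the proof. ∎
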